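\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\sech}{\operatorname{sech}}

\begin{document}

\title{Finite-horizon maintenance under the Weibull geometric process:
Exact confidence limits for the replacement time and the hazard rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Under a geometric process (GP) with a Weibull baseline, preventive replacement is planned from the hazard rate of a cycle and from the optimal replacement time that it implies. Wu, Wang, Wang and Chen (2026) give generalized fiducial limits for these quantities and justify them by asymptotic normality. Classical conditional inference is exact for the model parameters and the reliability, but it does not reach these two quantities. This paper replaces the asymptotic guarantee by finite-sample ones. For every sample size $n\ge8$, we construct randomized limits for the optimal replacement time whose coverage equals the nominal level at every parameter value. They agree with the fiducial limits to first order, and inverting them gives an exact confidence set for the hazard rate. We also prove that the fiducial lower limit for the replacement time and upper limit for the hazard rate undercover at every parameter value and every $n\ge3$. A calibration of the level, which needs no randomization, restores their validity for all $n\ge3$.
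\end{abstract}

\section{Introduction}

A repairable system is often maintained on the evidence of its own short failure record. The geometric process (GP) of Lam (1988) describes such a record by changing the scale of the inter-failure time by a fixed ratio in each cycle. Together with the one-cycle cost criterion (Coolen-Schrijner and Coolen, 2007), it gives an optimal replacement time for every cycle. A cautious operator then needs a lower confidence limit for that time, or an upper limit for the hazard rate.

Intervals for optimal maintenance times and costs have been obtained by large-sample and bootstrap methods (L\'eger and Cl\'eroux, 1992; Halim and Tang, 2009; Gilardoni et al., 2013). For GP models, Wu et al.\ (2026) recently proposed generalized inference. Their case study uses a Weibull baseline and a generalized fiducial distribution in the sense of Hannig (2009). Their Theorem~7 states that the fiducial draw, centred at the true parameter and scaled by $\mathrm{diag}(n^{3/2},n^{1/2},n^{1/2})$, is asymptotically normal. The resulting intervals are therefore justified as $n\to\infty$, while the support for short records comes from simulation.

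Classical theory closes part of this gap. On the log scale the Weibull GP is a location-scale regression, and the fiducial distribution is the posterior under the right-invariant prior. Its limits for the parameters and the reliability are thus exact (Fisher, 1934; Lawless, 1978, 1982; see also Severini et al., 2002). The hazard rate and the replacement time are different. The logarithm of the replacement time is nonlinear in location and scale, so the unknown shape remains in the coverage probability, as the variance ratio does in the Behrens--Fisher problem (Welch, 1947; Linnik, 1968). Land (1971) removed such a nuisance parameter for the lognormal mean, using an exponential-family structure that the Weibull model lacks. Maximizing over the nuisance parameter (Buehler, 1957; Berger and Boos, 1994; Li, 2026) guarantees at least the nominal coverage, but not equality. We know of no earlier limits for these two quantities that are both exact and first-order equivalent to the likelihood-based ones.

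This paper makes three contributions. First, Theorem~\ref{thm:fid} determines the sign of the fiducial coverage error for every $n\ge3$ and bounds it uniformly. The error goes against the cautious operator. Second, Theorem~\ref{thm:cal} calibrates the limits so that their minimum coverage is the nominal level for every $n\ge3$. Third, our main result, Theorem~\ref{thm:exact}, removes the coverage error at all parameter values at once. It keeps the first-order behaviour given by Theorem~7 of Wu et al.\ (2026), and upgrades asymptotic coverage to exact coverage.

Several ideas are borrowed. The sign argument adapts the supporting-hyperplane argument that Martin (2024) gave for Gaussian location models; see also Fraser (2011). Calibration of a nominal level follows Loh (1987), and exactness through randomization goes back to Stevens (1950). Tossing a coin whose probability depends on an unknown parameter is the idea of the Bernoulli factory (Keane and O'Brien, 1994). Unbiased estimation of analytic functions under additive noise appears in Stefanski (1989). The new steps are to make the coverage function analytic and nearly constant in a fixed complex strip, and to show that five failures suffice to estimate such functions without bias.

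Section~\ref{sec:model} sets out the model. Section~\ref{sec:fid} studies and calibrates the fiducial limits, Section~\ref{sec:exact} constructs the exact limits, and Section~\ref{sec:con} concludes. All proofs are in the Supplementary Material that follows.

\section{GP model and maintenance metrics}\label{sec:model}

Let $X_1,\ldots,X_n$ be independent inter-failure times such that $a^{j-1}X_j$ is Weibull with shape $m$ and scale $\eta$. Write $\theta=(a,m,\eta)\in(0,\infty)^3$, $\sigma=1/m$ and $\mu_j=\log\eta-(j-1)\log a$. Then
\[
\log X_j=\mu_j+\sigma W_j ,
\]
where the $W_j$ are independent with density $f_0(w)=\exp(w-e^w)$. In any cycle $i\ge1$, past or future, the reliability and the hazard rate at age $\tau$ are
\[
R_i(\tau)=\exp\{-(\tau e^{-\mu_i})^m\},\qquad
h_i(\tau)=\frac m\tau(\tau e^{-\mu_i})^m .
\]

Let $C_f>C_p>0$ be the corrective and preventive costs, and put $\kappa=C_p/(C_f-C_p)$. The one-cycle optimal replacement time $\tau_i^\star$ of Wu et al.\ (2026) is the root of $\tau h_i(\tau)=\kappa$, that is,
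\begin{equation}\label{eq:tau}
\log\tau_i^\star=\mu_i+\sigma\lambda,\qquad \lambda=\log(\kappa\sigma).
\end{equation}
The expected cost rate is finite only when $m>1$. We take \eqref{eq:tau} as the definition of $\tau_i^\star$ for all $m>0$. Since $\tau h_i(\tau)$ increases in $\tau$,
\begin{equation}\label{eq:dual}
\tau h_i(\tau)\ge\kappa\iff \tau_i^\star\le\tau .
\end{equation}
This relation transfers results between the replacement time and the hazard rate.

\section{Finite-sample coverage of the fiducial limits}\label{sec:fid}

\subsection{Likelihood and pivotal quantities}

For $n\ge3$ the maximum likelihood (ML) estimators $\hat\mu_j$ and $\hat\sigma$ exist and are unique almost surely. Standardize the cycle index as $t_j=\{j-(n+1)/2\}/\{(n^2-1)/12\}^{1/2}$, and define $Z_0$, $Z_1$, $M$ and $A=(A_1,\ldots,A_n)$ by
\[
\frac{\hat\mu_j-\mu_j}{\sigma}=Z_0+t_jZ_1,\qquad
M=\frac{\hat\sigma}{\sigma},\qquad
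A_j=\frac{\log X_j-\hat\mu_j}{\hat\sigma}.
\]
We write $Z=Z_0+t_iZ_1$ for the cycle of interest. The joint law of $(Z_0,Z_1,M,A)$ is free of $\theta$. Given $A$, the vector $(Z_0,Z_1,M)$ has density
\begin{equation}\label{eq:cond}
f(z_0,z_1,r)\propto r^{n-3}\prod_{j=1}^n f_0(z_0+t_jz_1+rA_j),\qquad r>0
\end{equation}
(Lawless, 1982). Indeed, $W_j=Z_0+t_jZ_1+MA_j$, and $M$ is a radial coordinate in the $(n-2)$-dimensional space of residuals.

The fiducial density of Wu et al.\ (2026) is proportional to the likelihood divided by $am\eta$. The substitution $z_0+t_jz_1=m(\hat\mu_j-\mu_j)$, $r=m\hat\sigma$ turns it into \eqref{eq:cond}. Hence a fiducial draw is
\begin{equation}\label{eq:draw}
\sigma'=\hat\sigma/M',\qquad \mu_i'=\hat\mu_i-\hat\sigma Z'/M',
\end{equation}
where the primed pivots are an independent copy of the unprimed ones given $A$. This is the classical reason why the limits for $a$, $m$, $\eta$ and $R_i(\tau)$ are exact.

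We use two large-sample facts from the proofs of Theorems~6 and~7 of Wu et al.\ (2026), rewritten in these coordinates. The first is
\begin{equation}\label{eq:lin}
\sqrt n\begin{pmatrix}Z_0\\Z_1\\M-1\end{pmatrix}
=\frac{\Omega}{\sqrt n}\sum_{j=1}^n
\begin{pmatrix}e^{W_j}-1\\ t_j(e^{W_j}-1)\\ W_je^{W_j}-W_j-1\end{pmatrix}+o_p(1)
\xrightarrow{d}N(0,\Omega).
\end{equation}
With $c_E$ denoting Euler's constant, the nonzero entries of $\Omega$ are
\[
\Omega_{11}=1+\frac{6(1-c_E)^2}{\pi^2},\quad \Omega_{22}=1,\quad
\Omega_{33}=\frac6{\pi^2},\quad \Omega_{13}=\Omega_{31}=-\frac{6(1-c_E)}{\pi^2}.
\]
The second fact is that the conditional law of the left side of \eqref{eq:lin} given $A$ has the same limit, in probability. Their local expansion of the density suffices for this, because \eqref{eq:cond} is log-concave.

Under $\Omega$, the linear form with coefficients $(1,t_i,\xi+1)$ has standard deviation
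\[
s(\xi)=\bigl\{1+t_i^2+6(\xi+c_E)^2/\pi^2\bigr\}^{1/2}.
\]
The ML estimator $\hat\tau_i^\star$ satisfies
\begin{equation}\label{eq:err}
(\log\hat\tau_i^\star-\log\tau_i^\star)/\sigma=Z+\lambda(M-1)+M\log M ,
\end{equation}
so $\log\hat\tau_i^\star$ has asymptotic standard error $\sigma s(\lambda)/\sqrt n$.

The next lemma supplies the finite-sample control of the pivots. Let $\rho(r)=r-1-\log r$. The proof is in Section~\ref{S:piv}.

\begin{lemma}\label{lem:piv}
(i) For $n\ge3$, $G=\sum_je^{W_j}$ has the $\mathrm{Ga}(n,1)$ distribution and is independent of $(Z-\log G,M,A)$.

(ii) For $n\ge4$ and $\nu=n-3$, there is $r_*=r_*(A)\in[\nu/n,1]$ such that
\[
\E\bigl[\exp\{\nu\rho(M/r_*)/2\}\mid A\bigr]\le8 .
\]
\end{lemma}

\subsection{Sign and size of the coverage error}

Let $T^F_u$ and $H^F_u$ be the fiducial $u$-quantiles of $\tau_i^\star$ and $h_i(\tau)$. The following theorem, proved in Section~\ref{S:fid}, shows that neither is ever exact.

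\begin{theorem}\label{thm:fid}
There is an absolute constant $C_0$ such that the following holds with $b_n=C_0n^{-1/2}\log n$. For all $n\ge3$, all $\theta,i,\kappa,\tau$ and all $u\in(0,1)$, almost surely,
\[
u<\Pr(\tau_i^\star\le T^F_u\mid A)\le u+b_n,\qquad
u<\Pr\{h_i(\tau)\ge H^F_{1-u}\mid A\}\le u+b_n .
\]
Both probabilities are values of one function $\Pi(u,\lambda)$, determined by $A$ and $i$. For the first $\lambda=\log(\kappa\sigma)$, and for the second $\lambda=(\log\tau-\mu_i)/\sigma$.
\end{theorem}

Thus the nominal $1-\gamma$ lower limit $T^F_\gamma$ and upper limit $H^F_{1-\gamma}$ cover with probability strictly below $1-\gamma$. These are the limits that guard against replacing too late. The limits on the opposite side are always conservative.

\subsection{Calibrated limits}

The function $\Pi$ can be evaluated from the fiducial draws. If $q_u(\xi)$ is the $u$-quantile of $(\xi-\log M'-Z')/M'$ given $A$, then
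\[
\Pi(u,\lambda)=\Pr\{Z+Mq_u(\lambda+\log M)\ge\lambda\mid A\}.
\]
A search over the single variable $\lambda$ therefore gives the calibrated level
\[
\gamma_*=\max\Bigl\{u\in[0,1]:\sup_{\lambda\in\mathbb R}\Pi(u,\lambda)\le\gamma\Bigr\},
\]
which does not depend on $\kappa$ or $\tau$. Its properties are proved in Section~\ref{S:cal}.

\begin{theorem}\label{thm:cal}
Let $n\ge3$ and $\gamma\in(0,1)$. Almost surely, $0<\gamma_*<\gamma\le\gamma_*+b_n$ and
\[
\min_\theta\Pr(\tau_i^\star>T^F_{\gamma_*}\mid A)
=\min_\theta\Pr\{h_i(\tau)<H^F_{1-\gamma_*}\mid A\}=1-\gamma .
\]
At every $\theta$, both coverage probabilities are at most $1-\gamma+b_n$.
\end{theorem}

In particular, $[T^F_{\gamma_*},T^F_{1-\gamma}]$ has coverage at least $1-2\gamma$ from the third failure onward, for any $\gamma<1/2$.

\section{Exact confidence limits}\label{sec:exact}

Calibration guarantees equality only at the least favourable parameter. To obtain equality everywhere, we mix two limits. Suppose that $\Pr(\tau_i^\star\le T^\pm)=p^\pm(\lambda)$, where $p^-<u<p^+$. Reporting $T^+$ with probability
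\begin{equation}\label{eq:w}
w(\lambda)=\frac{u-p^-(\lambda)}{p^+(\lambda)-p^-(\lambda)},
\end{equation}
and $T^-$ otherwise, would be exact. Although $\lambda$ is unknown, this choice can be made if $w(\lambda)$ has an unbiased estimator that lies in $[0,1]$ and is independent of $T^\pm$.

The relevant function class is $\mathcal H$. It consists of the bounded continuous functions on the strip $|\Im\lambda|\le6/5$ that are analytic inside it and real on $\mathbb R$. We write $\|\cdot\|$ for the supremum over this strip.

\subsection{Candidate limits with analytic coverage}

Set aside the first five failures and fit the model to the remaining $N=n-5\ge3$. Mark the quantities from this fit with a tilde, and put $\tilde\xi=\log(\kappa\tilde\sigma)$. Let $U$ be independent of the data with the Fej\'er density $(1-\cos x)/(\pi x^2)$, whose characteristic function vanishes outside $[-1,1]$. For real $\alpha,\beta$ and $\varepsilon>0$, define a candidate limit by
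\begin{equation}\label{eq:cand}
\log T=\tilde\mu_i+\tilde\sigma\{\tilde\xi+\alpha\tilde s(\tilde\xi)+\beta+\varepsilon U\}.
\end{equation}
The probability $p(\lambda)=\Pr(\tau_i^\star\le T)$ depends on $(\theta,\kappa)$ only through $\lambda$. The next lemma is proved in Section~\ref{S:cand}; $\Phi$ is the standard normal distribution function.

\begin{lemma}\label{lem:cand}
(i) The function $p$ extends to a member of $\mathcal H$.

(ii) Fix $\bar z>0$. There is a positive sequence $\varepsilon_N\to0$ such that, for $(\alpha,\beta,\varepsilon)=N^{-1/2}(z,0,\varepsilon_N)$,
\[
e_N:=\sup_{i,\;|z|\le \bar z}\|p-\Phi(z)\|\to0\qquad\text{as }N\to\infty .
\]

(iii) Fix $N\ge3$ and let $B\to\infty$. Then $\|p-1\|\to0$ for $(\alpha,\beta,\varepsilon)=(B,B^2,B)$, and $\|p\|\to0$ for $(\alpha,\beta,\varepsilon)=(-B,-B^2,B)$, uniformly in $i$.
\end{lemma}

\subsection{Unbiased estimation from five failures}

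From the reserved failures form
\[
D_1=\log X_3-\tfrac14\log(X_1X_2X_4X_5),\qquad
D_2=\Bigl|\log\frac{X_1X_5}{X_2X_4}\Bigr| .
\]
The linear trend cancels in both, so $D_l=\sigma\Delta_l$, where the law of $\Delta_l$ is free of $\theta$. When $D_l>0$, the statistic $\log(\kappa D_l)=\lambda+\log\Delta_l$ is an observation of $\lambda$ with additive noise. The following lemma, proved in Section~\ref{S:coin}, inverts this noise.

\begin{lemma}\label{lem:coin}
There is an absolute constant $C_1$ with the following property. For every $w\in\mathcal H$ there are continuous real functions $k_1,k_2$ with $\sup|k_1|+\sup|k_2|\le C_1\|w\|$ such that, for all $\theta$ and $\kappa$,
\[
\E\bigl[k_1\{\log(\kappa D_1)\}\mathbf 1\{D_1>0\}+k_2\{\log(\kappa D_2)\}\bigr]=w(\lambda).
\]
\end{lemma}

The two lemmas fit together because
\[
\arctan(\pi/\log4)\approx1.155<6/5<\pi/\sqrt6\approx1.283 .
\]
The left number is the half-width of the strip needed to invert the noise in $D_1$. The right number is the smallest distance from the real line at which $s$ can be singular.

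\subsection{Exact limits for the replacement time and the hazard rate}

We can now state the main result. Its proof, in Section~\ref{S:exact}, gives the construction.

\begin{theorem}\label{thm:exact}
Fix $0<u_1<u_2<1$. For every $n\ge8$, $i\ge1$ and $\kappa>0$ there are randomized limits $0<T_1(\kappa)\le T_2(\kappa)<\infty$ with the following properties.
\begin{enumerate}
\item[(a)] For every $\theta$ and $l=1,2$,
\[
\Pr\{\tau_i^\star\le T_l(\kappa)\}=u_l .
\]
Hence $(T_1(\kappa),T_2(\kappa)]$ has coverage exactly $u_2-u_1$.
\item[(b)] As $n\to\infty$, uniformly in $\theta$, $i$ and $\kappa$,
\[
\log T_l(\kappa)=\log\hat\tau_i^\star+\frac{\sigma s(\lambda)}{\sqrt n}\{\Phi^{-1}(u_l)+o_p(1)\},
\]
where $\hat\tau_i^\star$ uses all $n$ failures. The fiducial limit $T^F_{u_l}$ has the same expansion, and so does $T^F_{\gamma_*}$ when $\gamma=u_l$.
\item[(c)] For every $\theta$ and $\tau>0$, the set $\{h>0:T_1(\tau h)<\tau\le T_2(\tau h)\}$ contains $h_i(\tau)$ with probability exactly $u_2-u_1$. For fixed $\theta$, $i$ and $\tau$, it lies between two intervals whose log-endpoints are within $o_p(n^{-1/2})$ of $\log H^F_{1-u_2}$ and $\log H^F_{1-u_1}$.
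\end{enumerate}
\end{theorem}

Exactness therefore costs nothing to first order. The uniformity in $i$ covers the next cycle $i=n+1$, which is the one about which a decision is made.

\medskip\noindent\textbf{Remark.}
For $n\ge12$, external randomization can be avoided. The ratio of the two second differences of $\log X_6,\ldots,\log X_9$ has a continuous law free of $\theta$. Its probability integral transform is uniform, and its digits supply the auxiliary variables. The fit then uses $X_{10},\ldots,X_n$, and the proof applies with $N=n-9$.

\section{Conclusion}\label{sec:con}

For the Weibull GP, the asymptotic guarantee for the replacement time and the hazard rate can be replaced by an exact one with no first-order loss. The fiducial limits themselves always err on the unsafe side, by a uniformly small amount, and a one-dimensional calibration corrects them from the third failure onward.

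The results have limits. The exact construction uses candidates close to the fiducial limit only beyond a sample size $n_0(u_1,u_2)$, which we have not computed. Below that size it is only an existence proof, and the limits of Theorem~\ref{thm:cal} are the ones to use. The exact set for the hazard rate is not shown to be an interval. We report no numerical study, and the guarantees ignore Monte Carlo error. The gamma baseline and the cost rate itself are not treated.

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\begin{center}{\Large\bf Supplementary Material}\end{center}

Below, $\ii$ is the imaginary unit and $C$ is a constant that may change from line to line. The symbols $\Pr'$ and $\E'$ refer to the primed pivots, with the data held fixed.

\section{Proof of Lemma \ref{lem:piv}}\label{S:piv}

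(i) The $e^{W_j}$ are independent unit exponentials. Their sum $G$ is therefore $\mathrm{Ga}(n,1)$ and is independent of the vector $(W_j-\log G)_j$. By location equivariance of the ML estimator, $(Z-\log G,M,A)$ is a function of that vector.

(ii) Write \eqref{eq:cond} as $f(v)\propto r^\nu e^{\ell(v)}$, where $v=(z_0,z_1,r)$ and $\ell$ is concave. The vectors $(1)_j$, $(t_j)_j$ and $A$ are linearly independent, and $\log f_0(w)\le-|w|$. Hence $f$ attains its maximum at a point $v_*$ with last coordinate $r_*>0$, and $\nabla\ell(v_*)=(0,0,-\nu/r_*)$.

The likelihood equations give $\nabla\ell(0,0,1)=(0,0,-n)$. Monotonicity of the gradient of a concave function yields $(n-\nu/r_*)(r_*-1)\le0$, so $r_*\in[\nu/n,1]$.

Concavity also gives $\ell(v)-\ell(v_*)\le-\nu(r/r_*-1)$, and hence $f(v_*)/f(v)\ge\exp\{\nu\rho(r/r_*)\}$. Since $f$ is log-concave on $\mathbb R^3$,
\[
\E\bigl[e^{\nu\rho(M/r_*)/2}\mid A\bigr]
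\le\int\{f(v_*)f(v)\}^{1/2}dv
\le\int f\Bigl(\frac{v+v_*}2\Bigr)dv=8 .
\]

\section{Proof of Theorem \ref{thm:fid}}\label{S:fid}

Condition on $A$ throughout. By \eqref{eq:tau} and \eqref{eq:draw}, the true value and a fiducial draw of $(\log\tau_i^\star-\hat\mu_i)/\hat\sigma$ are, respectively,
\begin{equation}\label{eq:two}
\frac{\lambda-Z}{M}\qquad\text{and}\qquad\frac{\lambda+\log(M/M')-Z'}{M'} .
\end{equation}
Put $V=(\lambda+1-Z)/M$ and define $V'$ likewise. Since $\log(M/M')=\rho(M'/M)+1-M'/M$, the fiducial distribution function at the true value is
\[
F_\lambda={\Pr}'\{V'+\rho(M'/M)/M'\le V\}.
\]
That distribution function is continuous and strictly increasing. Hence $\tau_i^\star\le T^F_u$ if and only if $F_\lambda\le u$, and we set $\Pi(u,\lambda)=\Pr(F_\lambda\le u\mid A)$.

For the hazard rate, take $\kappa=\tau h_i(\tau)$ at the true parameter. Then $\tau_i^\star=\tau$ and $\lambda=(\log\tau-\mu_i)/\sigma$. By \eqref{eq:dual}, $F_\lambda$ is the fiducial probability that the hazard rate is at least its true value. Thus $h_i(\tau)\ge H^F_{1-u}$ if and only if $F_\lambda\le u$. It remains to bound $\Pi$.

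Let $F^0={\Pr}'(V'\le V)$, which is uniform on $(0,1)$. The density \eqref{eq:cond} is positive and $\rho>0$ away from $1$, so $F_\lambda<F^0$. For fixed $M$, both are continuous in $Z$ and decrease strictly from $1$ to $0$. The values of $Z$ with $F_\lambda\le u<F^0$ therefore form an interval of positive length. This proves $\Pi(u,\lambda)>u$.

For the upper bound, note that the density of $\log G$ is at most $n^ne^{-n}/\Gamma(n)\le\sqrt n$. By Lemma~\ref{lem:piv}(i), the same bound holds for the density of $Z'$ given $M'$. Hence
\[
F^0-F_\lambda={\Pr}'\{0\le Z'-(\lambda+1-M'V)<\rho(M'/M)\}\le\sqrt n\,\E'\rho(M'/M).
\]
Put $r=M/r_*$ and $r'=M'/r_*$. Lemma~\ref{lem:piv}(ii) and Jensen's inequality give $\rho(\E'r')\le\E'\rho(r')\le5/\nu$, so $|\E'r'-1|\le Cn^{-1/2}$. By Markov's inequality, $\rho(r)\le(\log n)/\nu$ outside an event of probability at most $8n^{-1/2}$. Outside that event, $|1/r-1|\le C(n^{-1}\log n)^{1/2}$. The identity
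\[
\rho(r'/r)=\rho(r')+\rho(1/r)+(r'-1)(1/r-1)
\]
then gives $\E'\rho(M'/M)\le Cn^{-1}\log n$. Consequently $\Pi(u,\lambda)\le u+Cn^{-1/2}\log n+8n^{-1/2}$ for $n\ge4$, with $C$ absolute. Enlarging $C_0$ covers $n=3$.

\section{Proof of Theorem \ref{thm:cal}}\label{S:cal}

Condition on $A$. By \eqref{eq:two} and dominated convergence, $F_\lambda$ is continuous in $\lambda$ for fixed $(Z,M)$. It has the limits $F_{+\infty}={\Pr}'(M'>M)$ and $F_{-\infty}={\Pr}'(M'<M)$, both of which are uniformly distributed. For finite $\lambda$, $F_\lambda$ has no atoms, because it is strictly monotone in $Z$.

It follows that $\Pi$ is jointly continuous on the compact set $[0,1]\times[-\infty,\infty]$, with $\Pi(0,\lambda)=0$ and $\Pi(u,\pm\infty)=u$. So $\bar\Pi(u)=\max_\lambda\Pi(u,\lambda)$ is continuous and nondecreasing, with $\bar\Pi(0)=0$. Theorem~\ref{thm:fid} gives $\bar\Pi(\gamma)>\gamma$. Hence $0<\gamma_*<\gamma$ and $\bar\Pi(\gamma_*)=\gamma$.

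This maximum is attained at a finite $\lambda$, since $\Pi(\gamma_*,\pm\infty)=\gamma_*<\gamma$. For both targets, $\lambda$ ranges over $\mathbb R$ as $\theta$ varies, which proves the two equalities. The remaining bounds follow from $\gamma_*<\Pi(\gamma_*,\lambda)\le\gamma_*+b_n$.

\section{Proof of Lemma \ref{lem:cand}}\label{S:cand}

We drop the tildes, so that $Z,M,G,t_i$ and $s$ refer to the fit on $N$ observations. These observations again form a Weibull GP, and Lemma~\ref{lem:piv} and \eqref{eq:lin} apply with $n$ replaced by $N$. All estimates below hold for any real $t_i$.

Let $\mathcal S$ be the wider strip $|\Im\lambda|\le5/4$. If $g$ is bounded and continuous on $\mathcal S$ and analytic inside it, Hadamard's three-lines theorem gives
\begin{equation}\label{eq:three}
\|g\|\le\bigl(\sup_{\mathcal S}|g|\bigr)^{24/25}\bigl(\sup_{\mathbb R}|g|\bigr)^{1/25}.
\end{equation}

We first record some properties of $s$. Write $s^2=1+t_i^2+x^2$ with $x=\sqrt6(\xi+c_E)/\pi$. On $\mathcal S$ we have $(\Im x)^2\le75/(8\pi^2)<0.95$. Thus $\Re s^2>1/20$, and the principal root $s$ is analytic there. Moreover,
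\[
2(\Im s)^2=|s^2|-\Re s^2\le|x|^2-\Re x^2=2(\Im x)^2 .
\]
So $(\Re s)^2\ge(\Im s)^2+1/20\ge(21/20)(\Im s)^2$, and
\begin{equation}\label{eq:s}
|\Im s|\le1,\qquad|\arg s|\le\arctan\sqrt{20/21}<\pi/4\qquad\text{on }\mathcal S .
\end{equation}
On the real line, $s\ge1$, $|s'|\le1$ and $1+|t_i|+|\xi|\le Cs(\xi)$.

\medskip\noindent\emph{Part (i).}
With $\xi=\lambda+\log M$, the event $\tau_i^\star\le T$ is
\begin{equation}\label{eq:event}
Z+M\{\xi+\alpha s(\xi)+\beta+\varepsilon U\}\ge\lambda .
\end{equation}
For fixed $M$, let $Q_M(v)=\Pr(\log G+M\varepsilon U\ge v)$. By Lemma~\ref{lem:piv}(i), $p(\lambda)=\E\,Q_M\{v(\lambda)\}$, where
\[
v(\lambda)=(1-M)\lambda-M\alpha s(\lambda+\log M)-M(\log M+\beta)-(Z-\log G).
\]
On $\mathcal S$, \eqref{eq:s} gives $|\Im v(\lambda)|\le\frac54|1-M|+M|\alpha|$.

We bound $Q_M$ in two ways. First, the characteristic function of $\log G+M\varepsilon U$ vanishes outside $[-b,b]$, where $b=1/(M\varepsilon)$. By Fourier inversion its density is entire, with modulus at most $be^{b|\Im v|}$. Integrating vertically from the real line shows that $Q_M$ is entire and
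\[
|Q_M(v)|\le\exp\{|\Im v|/(M\varepsilon)\}.
\]
Second, the survival function of $\log G$ is $\Gamma(N)^{-1}\int_0^\infty\exp\{N(v+y)-e^{v+y}\}\,dy$. It is analytic for $|\Im v|<\pi/2$, with modulus at most $(\cos\Im v)^{-N}$. Averaging over $U$ preserves this bound, so $|Q_M(v)|\le15^N$ when $|\Im v|\le3/2$.

Take any $\delta\in(0,1)$ with $\delta|\alpha|\le1/4$. Use the second bound when $M\le\delta$ and the first when $M>\delta$. On $\mathcal S$ this gives
\begin{equation}\label{eq:bound}
|p(\lambda)|\le15^N\Pr(M\le\delta)
+\E\Bigl[\exp\Bigl\{\frac{\frac54|1/M-1|+|\alpha|}{\varepsilon}\Bigr\};\,M>\delta\Bigr].
\end{equation}
The integrand $Q_M\{v(\lambda)\}$ is analytic in $\lambda$ and uniformly bounded. Hence $p$ is bounded and continuous on $\mathcal S$ and analytic inside it.

\medskip\noindent\emph{Part (ii).}
Fix $\varepsilon_0>0$ and take $(\alpha,\beta,\varepsilon)=N^{-1/2}(z,0,\varepsilon_0)$. We first bound $p$ on $\mathcal S$ uniformly in large $N$. Choose $\delta<1/2$ with $\rho(2\delta)\ge4\log15$. For $N\ge6$ we have $r_*\ge1/2$ and $\nu=N-3\ge N/2$, so Lemma~\ref{lem:piv}(ii) gives
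\[
\Pr(M\le\delta)\le8\exp\{-\nu\rho(2\delta)/2\}\le8\cdot15^{-N}.
\]
If $M>\delta$, then $r=M/r_*>\delta$, and on this range $(1/r-1)^2\le C\rho(r)$. Also $|1/M-1|\le2|1/r-1|+3/\nu$. The exponent in \eqref{eq:bound} is therefore at most
\[
C\bigl[\{\nu\rho(r)\}^{1/2}+1\bigr]\le\nu\rho(r)/2+C',
\]
where $C$ and $C'$ depend only on $\varepsilon_0$ and $\bar z$. By Lemma~\ref{lem:piv}(ii) again, $\sup_{\mathcal S}|p|\le8+8e^{C'}$ for all large $N$.

Next we find the limit on the real line. The event \eqref{eq:event} is
\[
-\frac{\sqrt N\{Z+\lambda(M-1)+M\log M\}}{Ms(\xi)}\le z+\frac{\varepsilon_0U}{s(\xi)} .
\]
Uniformly in $\lambda$ and $t_i$, we have $s(\xi)/s(\lambda)=1+o_p(1)$, and the left side equals
\[
-\sqrt N\{Z_0+t_iZ_1+(\lambda+1)(M-1)\}/s(\lambda)+o_p(1).
\]
The vectors $(1,t_i,\lambda+1)/s(\lambda)$ form a bounded set, and each has unit variance under $\Omega$. Any sequence of values of $(\lambda,t_i,z)$ has a subsequence along which this vector, $z$ and $1/s(\lambda)$ all converge. Applying \eqref{eq:lin} along such subsequences gives
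\[
\sup_{t_i,\,|z|\le\bar z}\ \sup_{\lambda\in\mathbb R}|p(\lambda)-p_0(\lambda)|\to0,
\qquad p_0(\lambda)=\E\,\Phi\{z+\varepsilon_0U/s(\lambda)\}.
\]

For real $y$ and $\omega$, the normal density at $z+ye^{\ii\omega}$ has modulus at most $\exp(\bar z|y|-\frac12y^2\cos2\omega)$. Together with \eqref{eq:s}, this shows that $p_0$ is analytic and bounded on $\mathcal S$, with a bound depending only on $\bar z$. On the real line, $|p_0-\Phi(z)|\le\E\min(1,\varepsilon_0|U|)$.

Now apply \eqref{eq:three} twice. For fixed $\varepsilon_0$, $\|p-p_0\|\to0$ as $N\to\infty$. As $\varepsilon_0\to0$, $\|p_0-\Phi(z)\|\to0$. Both limits are uniform in $t_i$ and $|z|\le\bar z$. Letting $\varepsilon_0=\varepsilon_N$ decrease to zero slowly enough proves (ii).

\medskip\noindent\emph{Part (iii).}
For $B\ge1$, take $\delta=1/(4B)$ in \eqref{eq:bound}. This gives $\sup_{\mathcal S}|p|\le15^N+e^6$. Since $Z+M\xi-\lambda=Z_0+t_iZ_1+(M-1)\xi+\log M$, the random variable
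\[
Y=\sup_{\xi,\,t_i}\frac{|Z+M\xi-\lambda|}{Ms(\xi)}
\]
is finite. When $Y<B$ and $|U|\le B$, the event \eqref{eq:event} holds for $(B,B^2,B)$ and fails for $(-B,-B^2,B)$. The probability that $Y<B$ and $|U|\le B$ tends to one. So $p\to1$ and $p\to0$, respectively, uniformly on $\mathbb R$, and \eqref{eq:three} completes the proof.

\section{Proof of Lemma \ref{lem:coin}}\label{S:coin}

We have $\Delta_1=W_3-(W_1+W_2+W_4+W_5)/4$ and $\Delta_2=|W_1-W_2-W_4+W_5|$. Both have bounded densities and exponential tails. Hence
\[
\varphi_1(q)=\E(\Delta_1^q;\,\Delta_1>0),\qquad\varphi_2(q)=\E\Delta_2^q
\]
are analytic for $\Re q>-1$. We show that $\varphi_2$ has no zeros on the imaginary axis and that $\varphi_1$ decays slowly along it. We then divide by $\varphi_2$ at low frequencies and by $\varphi_1$ at high frequencies.

\medskip\noindent\emph{Step 1: $\varphi_2(\ii y)\ne0$ for real $y$.}
The variable $\Delta_2$ is the absolute value of a sum of two independent standard logistic variables. For $x>0$,
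\[
\Pr(\Delta_2>x)=2\int_0^\infty\frac{v\,dv}{(v+e^x)(1+v)^2}
=-2\frac{d}{dx}\,\frac{x}{e^x-1}.
\]
For $\Re q>1$, integration by parts gives
\[
\varphi_2(q)=2q(q-1)\int_0^\infty\frac{x^{q-1}}{e^x-1}\,dx=2(q-1)\Gamma(q+1)\zeta(q),
\]
where $\zeta$ is the Riemann zeta function. The last expression remains valid for $\Re q>-1$ by continuation. The function $\zeta$ has no zeros on the line $\Re q=1$. By the functional equation and $\zeta(0)=-1/2$, it has none on $\Re q=0$ either (Titchmarsh, 1986, Chapters~2--3).

\medskip\noindent\emph{Step 2: the decay of $\varphi_1$.}
Let $b=\log4+\ii\pi$ and $\vartheta=\arg b<6/5$. We claim that, uniformly for $|d|\le1/2$,
\begin{equation}\label{eq:decay}
|\varphi_1(d+\ii y)|\asymp|y|^{5/2}e^{-\vartheta|y|}\qquad\text{as }|y|\to\infty,
\end{equation}
where $\asymp$ means that the ratio stays between two positive constants. By conjugation we may take $y>0$.

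The moment generating function of $\Delta_1$ is $\Psi(v)=\Gamma(1+v)\Gamma(1-v/4)^4$. For $\Re q>0$, Laplace inversion of $x_+^q$ and Fubini's theorem give
\begin{equation}\label{eq:mellin}
\varphi_1(q)=\frac{\Gamma(q+1)}{2\pi\ii}\int_{1-\ii\infty}^{1+\ii\infty}\Psi(v)v^{-q-1}\,dv .
\end{equation}
As $\Psi$ decays exponentially on this line, \eqref{eq:mellin} extends to $\Re q>-1$. Put $q=d+\ii y$. Since $|v^{-\ii y}|=e^{y\arg v}$, the lower half of the line contributes $O(1)$ to the integral. In closed subsectors of $0<\arg v<\pi$, Stirling's formula gives
\[
\Psi(v)=\tfrac1{16}(2\pi)^{5/2}v^{5/2}e^{bv}\{1+O(1/|v|)\}.
\]

Let $z(r)=r+\ii(1-r)$ for $r\le1/5$, and let $\omega=\arctan4-\vartheta>0$. Deform the upper half of the line into three pieces:
\begin{enumerate}
\item the unit arc from $1$ to $e^{\ii\omega}$;
\item the ray $\arg v=\omega$, from $e^{\ii\omega}$ to $yz(1/5)/b$;
\item the half-line $v=yz(r)/b$, with $r$ running from $1/5$ to $-\infty$.
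\end{enumerate}
The poles of $\Psi$ are real, and none is crossed. Between the old and new contours, $\Re(bv)\le-|v|/2$ for large $|v|$, so the closing arcs contribute nothing.

On the third piece,
\[
e^{bv}v^{-\ii y}=(y/b)^{-\ii y}\exp\{y(z-\ii\log z)\},\qquad|(y/b)^{-\ii y}|=e^{-\vartheta y}.
\]
The real part of $z-\ii\log z$ is $J(r)=r+\arg z(r)$, and $J'(r)=1-\{r^2+(1-r)^2\}^{-1}$. So $J$ has its unique maximum $\pi/2$ at $r=0$, and it decreases linearly as $r\to-\infty$. The point $z(0)=\ii$ is a simple saddle of $z-\ii\log z$, whose second derivative in $r$ there is $-2$. By Laplace's method for contour integrals (Olver, 1974, Chapter~4), the third piece has modulus $\asymp y^{2-d}e^{(\pi/2-\vartheta)y}$.

On the first two pieces, $\arg v\le\omega$ and $\Re(bv)\le y/5$ for large $y$. Their contribution is at most a power of $y$ times $e^{\{J(1/5)-\vartheta\}y}$. This is negligible because $J(1/5)<\pi/2$. Multiplying by $|\Gamma(q+1)|\asymp y^{d+1/2}e^{-\pi y/2}$ proves \eqref{eq:decay}. By Cauchy's estimate, $\varphi_1'(\ii y)=O(|y|^{5/2}e^{-\vartheta|y|})$ as well.

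\medskip\noindent\emph{Step 3: inversion.}
Use the Fourier transform $\hat g(y)=\int e^{-\ii xy}g(x)\,dx$. By \eqref{eq:decay}, the real zeros of $\varphi_1(\ii y)$ are bounded. Choose a smooth, real, even, compactly supported $\chi$ that equals one on a neighbourhood of them, and define
\[
\hat g_1(y)=\frac{\{1-\chi(y)\}\sech(6y/5)}{\varphi_1(\ii y)},\qquad
\hat g_2(y)=\frac{\chi(y)\sech(6y/5)}{\varphi_2(\ii y)} .
\]
By Steps~1 and~2 and $\vartheta<6/5$, these functions and their first derivatives are square integrable. They are also conjugate symmetric. Hence they are the transforms of real integrable functions $g_1$ and $g_2$. The function
\[
x\mapsto\E\bigl[g_1(x+\log\Delta_1)\mathbf 1\{\Delta_1>0\}+g_2(x+\log\Delta_2)\bigr]
\]
has transform $\hat g_1(y)\varphi_1(\ii y)+\hat g_2(y)\varphi_2(\ii y)=\sech(6y/5)$. It therefore equals $P(x)=\frac5{12}\sech(5\pi x/12)$ almost everywhere.

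For $w\in\mathcal H$, put $w_0(x)=\Re w(x+6\ii/5)$. The Poisson formula for a strip (Widder, 1961) states that $w=P*w_0$ on $\mathbb R$. Take $k_l=g_l*w_0$. Fubini's theorem gives the required identity, and the bound holds with $C_1=\int|g_1|+\int|g_2|$.

\section{Proof of Theorem \ref{thm:exact}}\label{S:exact}

\emph{Part (a).}
Let $U_0$ be uniform on $(0,1)$ and independent of $U$ and the data. The same pair $(U,U_0)$ is used for both levels and for all $\kappa$.

Fix a level $u$. Suppose that two candidates $T^\pm$ of the form \eqref{eq:cand} and a constant $c$ are such that the function $w$ in \eqref{eq:w} satisfies
\begin{equation}\label{eq:need}
w\in\mathcal H,\qquad C_1\|w-c\|<\min(c,1-c).
\end{equation}
Apply Lemma~\ref{lem:coin} to $w-c$ and add $c$ to the resulting estimator. This gives a function $K$ of $X_1,\ldots,X_5$ with $0<K<1$ and $\E K=w(\lambda)$. Report $T=T^+$ if $U_0\le K$, and $T=T^-$ otherwise. The choice is independent of $(T^-,T^+)$, so
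\[
\Pr(\tau_i^\star\le T)=w(\lambda)p^+(\lambda)+\{1-w(\lambda)\}p^-(\lambda)=u
\]
for every $\theta$. It remains to arrange \eqref{eq:need}.

For large $N$, use Lemma~\ref{lem:cand}(ii) with $\bar z=1+\max_l|\Phi^{-1}(u_l)|$. Put $d_N=e_N^{1/2}+1/N$, and let $T^\pm$ be the candidates with $z=\Phi^{-1}(u\pm d_N)$, for $u=u_1$ or $u_2$. On the strip $|\Im\lambda|\le6/5$,
\[
|p^+-p^-|\ge2(d_N-e_N),\qquad|2u-p^+-p^-|\le2e_N .
\]
Hence $w\in\mathcal H$ and
\[
\|w-\tfrac12\|\le\frac{e_N}{2(d_N-e_N)}\to0 .
\]
So \eqref{eq:need} holds with $c=1/2$ for all $i$ once $N\ge N_0(u_1,u_2)$. Enlarge $N_0$ so that $u_1+d_N<u_2-d_N$ and $N\ge4\bar z^2$ for all such $N$. Both candidates at level $u_1$ then lie below both candidates at level $u_2$, and $T_1<T_2$. The size mentioned in Section~\ref{sec:con} is $n_0=N_0+5$.

For $3\le N<N_0$, use the two candidates of Lemma~\ref{lem:cand}(iii) at both levels. As $B\to\infty$, the weight $w_l$ for level $u_l$ satisfies $\|w_l-u_l\|\to0$. For large $B$, \eqref{eq:need} therefore holds with $c=u_l$, and the two estimators satisfy $K_1<K_2$. Since $T^-<T^+$, we again have $T_1\le T_2$.

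\medskip\noindent\emph{Part (b).}
In this part, each $o_p(1)$ term is bounded by a random variable that tends to zero in probability, does not involve $i$ or $\kappa$, and has a law free of $\theta$.

Let $\tilde\tau_i^\star$ be the ML estimator from the last $N$ failures. Since $d_N\to0$, $\varepsilon_N\to0$ and $\tilde s\ge1$, both candidates at level $u$ satisfy
\[
\log T^\pm=\log\tilde\tau_i^\star+\tilde\sigma\,\tilde s(\tilde\xi)N^{-1/2}\{\Phi^{-1}(u)+o_p(1)\}.
\]
We have $|\tilde t_j-t_j|\le C(1+|t_j|)/n$ for all $j$. It follows that $\tilde\sigma\tilde s(\tilde\xi)=\sigma s(\lambda)\{1+o_p(1)\}$. It also follows that the normalized sums in \eqref{eq:lin} for the two fits differ by a term of variance $O(1/n)$. Thus
\[
(\tilde Z_0-Z_0,\ \tilde Z_1-Z_1,\ \tilde M-M)=o_p(n^{-1/2}).
\]
By \eqref{eq:err} and $1+|t_i|+|\lambda|\le Cs(\lambda)$, we obtain $\log\tilde\tau_i^\star-\log\hat\tau_i^\star=\sigma s(\lambda)n^{-1/2}o_p(1)$. This proves the expansion of $T_l$.

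For the fiducial limits, put $\xi=\log(\kappa\hat\sigma)$. By \eqref{eq:draw}, a fiducial draw of $(\log\tau_i^\star-\log\hat\tau_i^\star)/\hat\sigma$ equals
\[
-\{Z'+\xi(M'-1)+\log M'\}/M' .
\]
Divide this by $s(\xi)/\sqrt n$. By the conditional form of \eqref{eq:lin} and the subsequence argument of Section~\ref{S:cand}, its conditional law tends to $N(0,1)$ in probability, uniformly in $\xi$ and $i$. Its quantiles therefore converge, uniformly over levels in compact subsets of $(0,1)$. Since $\hat\sigma s(\xi)=\sigma s(\lambda)\{1+o_p(1)\}$ and $|\gamma_*-\gamma|\le b_n$, the expansions of $T^F_{u_l}$ and $T^F_{\gamma_*}$ follow.

\medskip\noindent\emph{Part (c).}
At the true parameter take $\kappa=\tau h_i(\tau)$. Then $\tau_i^\star=\tau$, and the exact coverage follows from (a).

For $N\ge N_0$, each candidate satisfies
\[
\frac{\partial\log T^\pm}{\partial\log\kappa}
=\tilde\sigma\{1+z\tilde s'(\tilde\xi)/\sqrt N\}\ge\tilde\sigma/2 .
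\]
Each candidate therefore crosses $\tau$ at exactly one value of $\kappa$. Since $T_l$ always lies between its two candidates, the confidence set lies between the inner and outer intervals formed by these crossing points divided by $\tau$.

By \eqref{eq:dual}, $T^F_u$ equals $\tau$ at $\kappa=\tau H^F_{1-u}$, and this value tends in probability to $\tau h_i(\tau)$. The remainders in (b) are uniform in $\kappa$. At this value, both candidates at level $u$ thus satisfy $\log T^\pm-\log\tau=o_p(n^{-1/2})$. The lower bound on the derivative places their crossing points within $o_p(n^{-1/2})$ of $\tau H^F_{1-u}$ on the log scale. This completes the proof.

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}\small
\item Berger, R.L. and Boos, D.D. (1994). P values maximized over a confidence set for the nuisance parameter. \emph{J. Amer. Statist. Assoc.} 89, 1012--1016.
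\item Buehler, R.J. (1957). Confidence intervals for the product of two binomial parameters. \emph{J. Amer. Statist. Assoc.} 52, 482--493.
\item Coolen-Schrijner, P. and Coolen, F.P.A. (2007). Nonparametric adaptive age replacement with a one-cycle criterion. \emph{Reliab. Eng. Syst. Saf.} 92, 74--84.
\item Fisher, R.A. (1934). Two new properties of mathematical likelihood. \emph{Proc. Roy. Soc. A} 144, 285--307.
\item Fraser, D.A.S. (2011). Is Bayes posterior just quick and dirty confidence? \emph{Statist. Sci.} 26, 299--316.
\item Gilardoni, G.L., de Oliveira, M.D. and Colosimo, E.A. (2013). Nonparametric estimation and bootstrap confidence intervals for the optimal maintenance time of a repairable system. \emph{Comput. Statist. Data Anal.} 63, 113--124.
\item Halim, T. and Tang, L.C. (2009). A graphical approach for confidence limits of optimal preventive maintenance cycles. \emph{Qual. Reliab. Eng. Int.} 25, 199--213.
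\item Hannig, J. (2009). On generalized fiducial inference. \emph{Statist. Sinica} 19, 491--544.
\item Keane, M.S. and O'Brien, G.L. (1994). A Bernoulli factory. \emph{ACM Trans. Model. Comput. Simul.} 4, 213--219.
\item Lam, Y. (1988). Geometric processes and replacement problem. \emph{Acta Math. Appl. Sinica} 4, 366--377.
\item Land, C.E. (1971). Confidence intervals for linear functions of the normal mean and variance. \emph{Ann. Math. Statist.} 42, 1187--1205.
\item Lawless, J.F. (1978). Confidence interval estimation for the Weibull and extreme value distributions. \emph{Technometrics} 20, 355--364.
\item Lawless, J.F. (1982). \emph{Statistical Models and Methods for Lifetime Data}. Wiley.
\item L\'eger, C. and Cl\'eroux, R. (1992). Nonparametric age replacement: Bootstrap confidence intervals for the optimal cost. \emph{Oper. Res.} 40, 1062--1073.
\item Li, Z. (2026). Certified computation of Buehler confidence limits for system reliability. arXiv:2611.00711.
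\item Linnik, Yu.V. (1968). \emph{Statistical Problems with Nuisance Parameters}. American Mathematical Society.
\item Loh, W.-Y. (1987). Calibrating confidence coefficients. \emph{J. Amer. Statist. Assoc.} 82, 155--162.
\item Martin, R. (2024). Which statistical hypotheses are afflicted with false confidence? arXiv:2404.16228.
\item Olver, F.W.J. (1974). \emph{Asymptotics and Special Functions}. Academic Press.
\item Severini, T.A., Mukerjee, R. and Ghosh, M. (2002). On an exact probability matching property of right-invariant priors. \emph{Biometrika} 89, 952--957.
\item Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. \emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\item Stevens, W.L. (1950). Fiducial limits of the parameter of a discontinuous distribution. \emph{Biometrika} 37, 117--129.
\item Titchmarsh, E.C. (1986). \emph{The Theory of the Riemann Zeta-Function}, 2nd ed. Oxford University Press.
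\item Welch, B.L. (1947). The generalization of `Student's' problem when several different population variances are involved. \emph{Biometrika} 34, 28--35.
\item Widder, D.V. (1961). Functions harmonic in a strip. \emph{Proc. Amer. Math. Soc.} 12, 67--72.
\item Wu, W., Wang, B.X., Wang, W. and Chen, P. (2026). Finite-horizon maintenance under geometric-process models: Quantifying model and decision uncertainty. arXiv:2610.32108.
\end{list}

\end{document}
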